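# Exact Sample Thresholds for Structure Learning of Sparse Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many i.i.d. samples are needed to learn an Ising model with $p$ nodes, degree $k$, width $\lambda$ and minimum edge weight $\eta$. Dedieu, Lázaro-Gredilla and George showed that, under L0-L2 constraints on the rows, order $\lambda^2e^{8\lambda}\eta^{-4}\log(p/\sqrt k)$ samples are enough. We determine the minimax sample complexity, including its leading constant, when $k\eta\to0$. At confidence $1-\delta$ it equals
$$(1+o(1))\,\frac{\big(\sqrt{2\log(p^2/\delta)}+\sqrt{2\log(pk/\delta)}\big)^2}{(1-m^2)^2\,\eta^2}.$$
For the L0-L2 class with $k\to\infty$, $m$ is the Curie–Weiss magnetization, the largest root of $m=\tanh(\lambda m)$. For the usual bounded-width class with external fields, $m=\tanh\lambda$. We also find the exact minimax constant for entrywise estimation, and prove that the worst-case probability of recovery jumps from $0$ to $1$ at the threshold. A polynomial-time procedure that does not use $\eta$ attains these limits.

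## 1 Introduction

An Ising model on $p$ nodes assigns to $z\in\{-1,1\}^p$ the probability
$$P(z)\propto\exp\Big(\tfrac12z^TW^*z+\theta^{*T}z\Big),\tag{1}$$
where $W^*$ is symmetric with zero diagonal. Its graph has edge set $E=\{\{i,j\}:W^*_{ij}\ne0\}$. From $n$ independent samples, we want to estimate $W^*$ in the entrywise norm $\|\cdot\|_\infty$, and to recover $E$ when all non-zero couplings have magnitude at least $\eta$.

Let $w_i^*$ be the $i$th row of $W^*$. We consider three classes, in each of which $\|w_i^*\|_0\le k$ for all $i$:

- $\mathcal M_1(k,\lambda)$: the models with $\|w_i^*\|_1+|\theta_i^*|\le\lambda$ for all $i$.
- $\mathcal M_1^0(k,\lambda)$: the members of $\mathcal M_1(k,\lambda)$ with $\theta^*=0$.
- $\mathcal M_2(k,\lambda)$: the models with $\theta^*=0$ and $\|w_i^*\|_2\le\lambda/\sqrt k$ for all $i$.

The last is the L0-L2 class of Dedieu, Lázaro-Gredilla and George (2021). By Cauchy–Schwarz, $\mathcal M_2\subset\mathcal M_1^0\subset\mathcal M_1$.

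**Notation:** $\mathbb E_n$ is the average over the samples. For a pair $e=\{i,j\}$, the vector $u_{-e}$ is $u$ with coordinates $i$ and $j$ removed.

**Method 1: L1-based estimators.** Most efficient methods fit one node at a time with an L1 penalty or constraint. They use the logistic loss (Ravikumar, Wainwright and Lafferty 2010; Wu, Sanghavi and Dimakis 2019) or the interaction screening loss (Vuffray et al. 2016; Lokhov et al. 2018).

**Method 2: L0-L2 constrained estimators.** Dedieu et al. minimize the same losses under the constraints defining $\mathcal M_2$. Their main theorem gives, with probability at least $1-\delta$,
$$\|\hat W-W^*\|_\infty^2\lesssim\lambda e^{4\lambda}\sqrt{\frac{\log(p/\sqrt k)\log(2/\delta)}{n}}.\tag{2}$$
Since $\log(p/\sqrt k)$ lies between $\frac12\log p$ and $\log p$, the gain from sparsity in (2) is a constant factor. Their experiments also show an abrupt transition from failure to full recovery. To measure what the two constraints are worth, or to locate such a transition, one needs exact constants.

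**What we prove:** We replace (2) by the bound
$$\|\hat W-W^*\|_\infty\le(1+o(1))\,\frac{\sqrt{\log(p^2/\delta)}+\sqrt{\log(pk/\delta)}}{(1-m^2)\sqrt{2n}},$$
with $m$ as in the abstract. It holds when the right-hand side is $o(1/k)$, and no estimator improves it by any constant factor. Section 2 defines our estimator. Section 3 states the results and compares them with earlier work. All proofs are in the Supplementary Materials.

## 2 Cardinality Constrained Pair Screening

We apply the screening idea of Vuffray et al. (2016) to two nodes at once. Fix $e=\{i,j\}$ and write $x=z_{-e}$. For $v=(J,g_i,g_j,u_i,u_j)\in\mathbb R^3\times\mathbb R^{p-2}\times\mathbb R^{p-2}$, set
$$H_v(z)=Jz_iz_j+z_i(g_i+u_i^Tx)+z_j(g_j+u_j^Tx),\qquad\mathcal L_e(v)=\mathbb E_n\exp(-H_v).$$
At the true value $v^*=(W^*_{ij},\theta_i^*,\theta_j^*,w^*_{i,-e},w^*_{j,-e})$, the function $H_{v^*}$ collects the terms of (1) that involve $i$ or $j$. Given centers $c_1,\dots,c_p\in\mathbb R^p$ and a radius $r$, we consider the convex problem
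$$\min_v\ \mathcal L_e(v)\quad\text{s.t.}\quad\|u_i-c_{i,-e}\|_1\le r,\quad\|u_j-c_{j,-e}\|_1\le r.\tag{3}$$
An *accurate solution* is a feasible point that is optimal in $(J,g_i,g_j)$ given $(u_i,u_j)$, and whose loss is within a factor $1+\tau^2$ of the minimum. The tolerance $\tau$ is defined below.

With two nodes screened, errors in the other parameters have no first-order effect on the population equation for $J$. This is the orthogonality behind doubly robust odds-ratio estimation (Chen 2007; Tchetgen Tchetgen, Robins and Rotnitzky 2010).

### 2.1 Iterative Algorithm

The inputs are $k\le p-1$, $\lambda$, $\delta$ and a noise level $\sigma$. The choice $\sigma=\cosh^2\lambda$ is always valid (Proposition 2). Define
$$\tau(L)=\sigma\sqrt{\frac{2L}n}+\frac{4L\cosh^4\lambda}{3n},$$
$$\tau=\tau\Big(\log\frac{9p^3}\delta\Big),\qquad\tau_0=\tau\Big(\log\frac{3p^2}\delta\Big),\qquad\tau_1=\tau\Big(\log\frac{3pk}\delta\Big).$$
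Let $T=\lceil\log_2(1+\lambda/\tau)\rceil$ if $k\tau\le1/120$, and $T=0$ otherwise. Start from zero centers and $r_0=\lambda$. For $t=0,\dots,T$:

**(1)** For each pair, compute an accurate solution of (3) with radius $r_t$. Let $\tilde W_{ij}$ be its coordinate $J$.

**(2)** If $t<T$, let $c_i$ be the $i$th row of $\tilde W$ with only its $k$ largest entries in magnitude kept. Set $r_{t+1}=4k\tau+r_t/2$.

With $\kappa=10\tau(\tau+2r_T)$, the outputs are
$$\hat W_{ij}=\operatorname{sign}(\tilde W_{ij})\Big(|\tilde W_{ij}|-\frac{\tau_0-\tau_1}2\Big)_+,\qquad\hat E=\{\{i,j\}:|\tilde W_{ij}|>\tau_0+\kappa\}.$$
If some pair does not show all four sign patterns in the data, we output $0$ and $\emptyset$.

Step (2) is the L0 projection used in iterative hard thresholding (Blumensath and Davies 2009) and by Dedieu et al. Here it only recenters a convex problem, so our guarantees apply to the computed output.

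### 2.2 Convergence Properties

**Proposition 1.** *If all four values of $(z_i,z_j)$ occur in the data, an accurate solution of (3) can be computed in $O(np(1+r^2/\tau^2))$ operations.*

The whole procedure therefore runs in time polynomial in $n$, $p$ and $\lambda$.

## 3 Statistical Properties

**Notations:** Let $m(\lambda)$ be the largest root of $m=\tanh(\lambda m)$. It is zero exactly when $\lambda\le1$. Put
$$\Lambda_0=\sqrt{2\log(p^2/\delta)},\qquad\Lambda_1=\sqrt{2\log(pk/\delta)},\qquad\Lambda=\Lambda_0+\Lambda_1.$$
For a class $\mathcal M$, the *minimax error* $R^*$ is the infimum of the $R$ for which some estimator satisfies $P(\|\hat W-W^*\|_\infty>R)\le\delta$ throughout $\mathcal M$. The *sample complexity* $n^*$ is the least $n$ for which some estimator returns $E$ with probability at least $1-\delta$, on every model of $\mathcal M$ whose non-zero couplings have magnitude at least $\eta$. Neither definition restricts computation.

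### 3.1 Comparisons with Existing Work

| Method | Samples for graph recovery ($\eta\le1$) |
|---|---|
| Exhaustive search (Santhanam and Wainwright 2012) | $O(\lambda^2e^{4\lambda}\eta^{-4}\log\frac p\delta)$ |
| L1 screening (Vuffray et al. 2016) | $O(\max(k,\eta^{-2})k^3e^{6\lambda}\log\frac p\delta)$ |
| Multiplicative weights (Klivans and Meka 2017) | $O(\lambda^2e^{O(\lambda)}\eta^{-4}\log\frac p{\delta\eta})$ |
| L1 logistic regression (Wu et al. 2019) | $O(\lambda^2e^{12\lambda}\eta^{-4}\log\frac p\delta)$ |
| L0-L2 logistic regression (Dedieu et al. 2021) | $O(\lambda^2e^{8\lambda}\eta^{-4}\log\frac p{\sqrt k}\log\frac2\delta)$ |
| Screening from moments (Jayakumar et al. 2026) | $O(\mathrm{poly}(\lambda,\log\frac1\eta)e^{8\lambda}\eta^{-4}\log\frac p\delta)$ |
| **This paper, $\mathcal M_1$** | $(1+o(1))\cosh^4(\lambda)\,\Lambda^2\eta^{-2}$ |
| **This paper, $\mathcal M_2$** | $(1+o(1))(1-m(\lambda)^2)^{-2}\,\Lambda^2\eta^{-2}$ |

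*Table 1: The last two rows are both necessary and sufficient, under the conditions of Corollary 1. In the second row, $\lambda$ stands for $k$ times the largest weight.*

Santhanam and Wainwright also prove a lower bound of order $\eta^{-2}\log p$ and a separate one that is exponential in $\lambda$. These do not match the upper bounds above. Gaitonde and Mossel (2024) point out that width-based guarantees show no trace of the Curie–Weiss transition at $\lambda=1$. The last row shows that this transition governs the L0-L2 class.

**Connection with Gaussian variable selection:** A sum of two square roots, one for the null coordinates and one for the active ones, is the known threshold for selecting a sparse Gaussian mean (Genovese et al. 2012; Butucea et al. 2018). The shape of $\Lambda$ comes from there. For Ising models, the work lies in finding the exact noise level, attaining it when the neighborhoods are unknown, and building models for which it cannot be reduced.

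### 3.2 Upper Bound for Pair Screening

Let $\omega_e=\exp(-H_{v^*})/\mathbb E\exp(-H_{v^*})$. We call $\sigma$ *admissible* for a model if $\mathbb E\omega_e^2\le\sigma^2$ for every pair $e$.

**Proposition 2.**

*(a) On $\mathcal M_1(k,\lambda)$, the value $\sigma=\cosh^2\lambda$ is admissible, and $\omega_e\le4\cosh^4\lambda$.*

*(b) For all $\lambda,\gamma>0$ there is $k_0$ such that, for all $k\ge k_0$ and all $p$, the value $\sigma=(1+\gamma)/(1-m(\lambda)^2)$ is admissible on $\mathcal M_2(k,\lambda)$.*

**Theorem 1.** *Let $\delta\in(0,1)$. Consider a model in $\mathcal M_1(k,\lambda)$ and an admissible $\sigma$, and suppose $\tau\le1/30$. With probability at least $1-\delta$,*
$$\|\hat W-W^*\|_\infty\le\frac{\tau_0+\tau_1}2+\kappa\qquad\text{and}\qquad\{\{i,j\}:|W^*_{ij}|>\tau_0+\tau_1+2\kappa\}\subset\hat E\subset E.$$
*If $k\tau\le1/120$ then $\kappa\le190k\tau^2$. Otherwise $\kappa=10\tau(\tau+2\lambda)$.*

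For every $k$, the squared error is thus $O((1+\lambda)^2e^{4\lambda}\log(p/\delta)/n)$, against the $n^{-1/2}$ decay in (2). When $k\tau$ is small, $\kappa$ is negligible uniformly in $\lambda$. The next result shows that the remaining term is optimal.

### 3.3 Exact Minimax Constants

We let $p\to\infty$. The other parameters may vary with $p$, subject to $1\le k\le p/4$ and $0<\delta\le1/2$. There are three settings.

| Setting | Class | Conditions | $\sigma_*$ |
|---|---|---|---|
| A | $\mathcal M_1(k,\lambda)$ | $\lambda$ bounded away from $0$ | $\cosh^2\lambda$ |
| B | $\mathcal M_1^0(k,\lambda)$ | $\lambda$ bounded away from $0$, $k\ge3$ | $\cosh^2\lambda$ |
| C | $\mathcal M_2(k,\lambda)$ | $\lambda>0$ fixed, $k\to\infty$ at any rate | $1/(1-m(\lambda)^2)$ |

**Theorem 2.** *In settings A, B and C, if $k\sigma_*\Lambda/\sqrt n\to0$, then*
$$R^*=(1+o(1))\,\frac{\sigma_*\Lambda}{2\sqrt n}.$$
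*The estimator $\hat W$ attains this value.*

The same arguments give the threshold for graph recovery.

**Corollary 1.** *In settings A and C, if $k\eta\to0$, then*
$$n^*=(1+o(1))\,\frac{\sigma_*^2\Lambda^2}{\eta^2},$$
*and $\hat E$ attains this value. Moreover, let $\delta$ and $\gamma\in(0,1)$ be fixed. With $(1+\gamma)n^*$ samples, the graph can be recovered with probability tending to $1$, uniformly over the class. With $(1-\gamma)n^*$ samples, the worst-case success probability of every estimator tends to $0$.*

For $k=p^{o(1)}$ and fixed $\delta$, the threshold is $(6+4\sqrt2)\,\sigma_*^2\eta^{-2}\log p$. No rate is imposed on $k\eta\to0$. In setting A the formula therefore holds to any prescribed relative accuracy for fixed $k$, fixed small $\eta$ and all large $p$.

**Remark 1 (the role of each constraint).** The L0 constraint acts through $\log(pk)$, so in this regime the threshold increases with $k$. The L2 constraint replaces $\tanh\lambda$ by $m(\lambda)$. For $\lambda\le1$ it removes all dependence on the width.

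Two neighboring cases follow from the same proofs.

**Corollary 2.**

*(a) In setting B with $k\eta\to0$, let $c_\lambda=\min(\cosh^2\lambda,\,1+e^{-2\lambda})$, which is at most $4/3$. Then*
$$c_\lambda^{-2}-o(1)\le\frac{n^*\eta^2}{\cosh^4(\lambda)\Lambda^2}\le1+o(1).$$

*(b) In setting C with $k\eta\to\infty$ and $k'=\lfloor\lambda^2/(k\eta^2)\rfloor\ge1$, we have $n^*=(1+o(1))\Lambda^2/\eta^2$, where $\Lambda$ is computed with $k'$ in place of $k$.*

## 4 Further Work

We have not determined the constant when $k\eta$ is of order one, or for $\mathcal M_2$ with bounded $k$. For graph recovery in $\mathcal M_1^0$, a gap of at most $16/9$ remains, which closes as $\lambda\to0$ or $\lambda\to\infty$. Our algorithm takes $k$ and $\lambda$ as inputs and solves one problem per pair, whereas nodewise methods solve one per node. We have not evaluated it numerically.

# Supplementary Materials

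## A Computational details

### A.1 Proof of Proposition 1

For $a,b\in\{-1,1\}$, let
$$C_{ab}(u)=\mathbb E_n\big[\mathbf 1\{z_i=a,z_j=b\}\exp(-au_i^Tx-bu_j^Tx)\big]>0,\qquad\Phi(u)=\tfrac14\sum_{a,b}\log C_{ab}(u).$$
Then $\mathcal L_e=\sum_{a,b}C_{ab}\exp(-\ell_{ab})$, where $\ell_{ab}=Jab+g_ia+g_jb$ ranges over all zero-sum vectors of $\mathbb R^4$. By the AM–GM inequality, the minimum over $(J,g_i,g_j)$ is $4\exp\Phi(u)$. It is attained at $\ell_{ab}=\log C_{ab}-\Phi$.

It remains to minimize the convex function $\Phi$ to additive accuracy $\log(1+\tau^2)$. Its second derivative in a direction $h$ is an average of variances of quantities bounded by $\|h\|_1$, so it is at most $\|h\|_1^2$. The feasible set has L1 diameter $4r$. After $N$ Frank–Wolfe steps the error is therefore at most $32r^2/(N+2)$ (Jaggi 2013, Theorem 1). Each step costs $O(np)$. ∎

## B Statistical analysis

### B.1 Preliminary results

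We use four published facts. In the first three, $Y$ and $Y_1,\dots,Y_N$ are sums, over $n$ independent samples, of centered functions bounded in absolute value by $B$. Each sum has variance at most $V$, and $Z=\max_lY_l$.

**(F1) Bernstein's inequality** (Boucheron, Lugosi and Massart 2013, Chapter 2). For $L,y>0$,
$$P\big(Y\ge\sqrt{2VL}+BL/3\big)\le e^{-L},\qquad P(Y\ge y)\le\exp\Big(-\frac{y^2}{2V+2By/3}\Big).$$
Also $\mathbb EZ\le\sqrt{2V\log N}+B\log(N)/3$.

**(F2) Kolmogorov's lower bound** (Ledoux and Talagrand 1991, Lemma 8.1). If $\operatorname{Var}Y\to1$, $y\to\infty$ and $By\to0$, then $P(Y\ge y)\ge\exp(-(1+o(1))y^2/2)$.

**(F3) Talagrand's inequality** (Klein and Rio 2005, Theorems 1.1 and 1.2). For $y>0$,
$$P(|Z-\mathbb EZ|\ge y)\le2\exp\Big(-\frac{y^2}{2V+4B\,\mathbb EZ+3By}\Big).$$

**(F4) Expanders** (Cook, Goldstein and Johnson 2018; Tikhomirov and Youssef 2019). Let $K\to\infty$ be even with $K\le p/2$. For large $p$ there is a simple $K$-regular graph on $p$ vertices whose adjacency matrix, divided by $K$, is within $O(K^{-1/2})$ of $\mathbf 1\mathbf 1^T/p$ in operator norm.

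### B.2 Proof of Proposition 2

Fix $e=\{i,j\}$ and write $H=H_{v^*}$. Let $Q$ be the Ising model obtained by deleting the terms $H$ from (1). Under $Q$, the spins $z_i,z_j$ are uniform and independent of each other and of $x$. Moreover,
$$\omega_e=\frac{dQ}{dP}=\exp(-H)\,\mathbb E_Q\exp(H),\qquad\mathbb E\omega_e^2=\mathbb E_Q\omega_e=\mathbb E_Q\exp(H)\;\mathbb E_Q\exp(-H).\tag{4}$$

**Part (a).** The function $F(J,h,h')=\frac14\sum_{a,b}\exp(Jab+ha+h'b)$ is convex. Any point with $|J|+|h|\le\lambda$ and $|J|+|h'|\le\lambda$ is a convex combination of the points $(\pm\lambda,0,0)$ and $(0,\pm\lambda,\pm\lambda)$. At these points $F$ equals $\cosh\lambda$ and $\cosh^2\lambda$ respectively.

Conditioning on $x$ gives $\mathbb E_Q\exp(\pm H)\le\cosh^2\lambda$. Both claims follow from (4), since $\exp(-H)\le e^{2\lambda}\le4\cosh^2\lambda$.

**Part (b).** Write $m=m(\lambda)$. All expectations are under $Q$. All limits are as $k\to\infty$, uniformly in $p$ and in the model. Let
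$$U=\{u:\|u\|_1\le\lambda,\ \|u\|_2\le\lambda/\sqrt k\}.$$
The coupling matrix $W$ of $Q$ has its rows in $U$. Put $h_l=(Wz)_l$ and $\zeta_l=z_l-\tanh h_l$. Given the other spins, $\zeta_l$ has mean zero and variance at most one.

We first bound $u^T\zeta$, following an argument of Chatterjee (2007). For $l'\ne l$, the variable $z_{l'}-\tanh(h_{l'}-W_{l'l}z_l)$ does not depend on $z_l$, so it is orthogonal to $\zeta_l$. It differs from $\zeta_{l'}$ by at most $|W_{ll'}|$. Hence $|\mathbb E\zeta_l\zeta_{l'}|\le|W_{ll'}|$, and for $u\in U$,
$$\mathbb E(u^T\zeta)^2\le(1+\lambda)\|u\|_2^2\le(1+\lambda)\lambda^2/k.$$
Since $|u^T\zeta|\le2\lambda$, it follows that $\|u^T\zeta\|_{L^q}\to0$ for each fixed $q\ge2$.

Next let $B_q=\sup_{u\in U}\|u^Tz\|_{L^q}\le\lambda$. The map $y\mapsto\tanh^q(y^{1/q})$ is concave on $[0,\infty)$. Indeed, its derivative at $y=t^q$ is $(\tanh(t)/t)^{q-1}\cosh^{-2}t$, which decreases in $t$. Jensen's inequality gives $\|\tanh h_l\|_{L^q}\le\tanh B_q$. From $u^Tz=u^T\zeta+\sum_lu_l\tanh h_l$ we get
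$$B_q\le\lambda\tanh B_q+o(1).$$
The continuous function $t-\lambda\tanh t$ is positive for $t>\lambda m$, so $B_q\le\lambda m+o(1)$.

For any $\epsilon>0$, Markov's inequality now yields
$$\sup_{u\in U}Q(|u^Tz|>\lambda m+\epsilon)\le\Big(\frac{\lambda m}{\lambda m+\epsilon}\Big)^q+o(1).$$
As $q$ is arbitrary, the left-hand side tends to zero. Finally, $|W^*_{ij}|\le\lambda/\sqrt k$, so
$$\mathbb E\exp(\pm H)\le e^{\lambda/\sqrt k}\,\mathbb E\big[\cosh(u_i^{*T}x)\cosh(u_j^{*T}x)\big]\le\cosh^2(\lambda m)+o(1).$$
Since $\cosh^2(\lambda m)=1/(1-m^2)$, the claim follows from (4). ∎

### B.3 Statistical analysis for pair screening

For $e=\{i,j\}$, let $\mathcal F_e$ consist of the monomials $z_i$, $z_j$, $z_iz_j$ and their products with a single $z_l$, $l\notin e$. There are $3(p-1)$ of them. Put $S_e=\mathbb E_n[\omega_ez_iz_j]$. Theorem 1 rests on one probabilistic lemma and one deterministic lemma.

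**Lemma 1.** *Under the assumptions of Theorem 1, the following event $\mathcal A$ has probability at least $1-\delta$:*

1. *$|\mathbb E_n\omega_e-1|\le\tau$ and $|\mathbb E_n[\omega_e\chi]|\le\tau$ for all pairs $e$ and all $\chi\in\mathcal F_e$;*
2. *$|S_e|\le\tau_0$ for all $e\notin E$;*
3. *$|S_e|\le\tau_1$ for all $e\in E$.*

**Proof.** We have $\mathbb E\omega_e=1$, and $\mathbb E[\omega_e\chi]=\mathbb E_Q\chi=0$ for $\chi\in\mathcal F_e$. The variables $\omega_e-1$ and $\omega_e\chi$ have variance at most $\sigma^2$ and magnitude at most $4\cosh^4\lambda$. By (F1), each one-sided deviation beyond $\tau(L)$ has probability at most $e^{-L}$. The three items involve at most $3p^3$, $p^2$ and $pk$ such deviations. Each item therefore fails with probability at most $\delta/3$. ∎

On $\mathcal A$, we have $\mathbb E_n[\omega_e(1\pm z_i)(1\pm z_j)]\ge1-4\tau>0$, so every pair shows all four sign patterns.

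**Lemma 2.** *Suppose $\mathcal A$ holds and $\tau\le1/30$. For any centers and radius that make $v^*$ feasible, every accurate solution $\hat v$ of (3) satisfies*
$$|\hat J-W^*_{ij}-S_e|\le10\tau(\tau+2r).$$

The centers may depend on the data, so no sample splitting is needed.

**Proof.** Write $\omega=\omega_e$, $\Delta=\hat v-v^*$, $N=\|\Delta\|_1$ and $\xi=H_\Delta$. Both $\|\Delta_{u_i}\|_1$ and $\|\Delta_{u_j}\|_1$ are at most $D=2r$. Let $\psi=\exp(-\xi)-1+\xi\ge0$.

Near-optimality gives $\mathbb E_n[\omega\exp(-\xi)]\le(1+\tau^2)\mathbb E_n\omega$. All monomials of $\xi$ belong to $\mathcal F_e$, so
$$\mathbb E_n[\omega\psi]\le\mathbb E_n[\omega\xi]+2\tau^2\le\tau N+2\tau^2.$$
For $\chi\in\{z_iz_j,z_i,z_j\}$, optimality in the three free coordinates gives $\mathbb E_n[\omega\chi\exp(-\xi)]=0$. Substituting $\exp(-\xi)=1-\xi+\psi$ and using $|\chi|=1$,
$$\big|\mathbb E_n[\omega\chi\xi]-\mathbb E_n[\omega\chi]\big|\le\tau N+2\tau^2.\tag{5}$$

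Take $\chi=z_iz_j$. Then $\chi\xi$ has constant term $\Delta_J$, and all its other monomials lie in $\mathcal F_e$. Thus $|\mathbb E_n[\omega\chi\xi]-\Delta_J|\le\tau N$, and (5) gives
$$|\Delta_J-S_e|\le2\tau N+2\tau^2.\tag{6}$$

Now take $\chi=z_i$. Then $\chi\xi$ equals $\Delta_{g_i}+\Delta_{u_i}^Tx$ plus a combination of monomials of $\mathcal F_e$. Since $|\mathbb E_n[\omega\Delta_{u_i}^Tx]|\le(1+\tau)\|\Delta_{u_i}\|_1$, we get $|\mathbb E_n[\omega\chi\xi]-\Delta_{g_i}|\le\tau N+D$. By (5),
$$|\Delta_{g_i}|\le\tau+2\tau N+2\tau^2+D.$$
The same bound holds for $g_j$.

Adding the five blocks of $\Delta$ gives $N\le3\tau+6\tau^2+6\tau N+4D$. As $\tau\le1/30$, this implies $N\le4\tau+5D$. Insert this in (6). ∎

### B.4 Proof of Theorem 1

We work on $\mathcal A$. We claim that $\|c_i-w_i^*\|_1\le r_t$ for all $i$ at round $t$, so that $v^*$ is feasible for every pair. This is true for $t=0$.

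Suppose it is true for some $t<T$, in which case $k\tau\le1/120$. By Lemma 2,
$$\|\tilde W-W^*\|_\infty\le\epsilon_t:=\tfrac43\tau+20\tau r_t.$$
In each row, the $k$ retained entries contribute at most $k\epsilon_t$ to the L1 error. If a true neighbor is discarded, then some non-neighbor is retained. The discarded estimate then has magnitude at most $\epsilon_t$, and its true weight has magnitude at most $2\epsilon_t$. The new L1 error is therefore at most
$$3k\epsilon_t=4k\tau+60k\tau r_t\le r_{t+1}.$$
This proves the claim.

At the last round, Lemma 2 gives $|\tilde W_{ij}-W^*_{ij}-S_e|\le\kappa$. Hence
$$|\tilde W_{ij}|\le\tau_0+\kappa\ \text{ off }E,\qquad|\tilde W_{ij}-W^*_{ij}|\le\tau_1+\kappa\ \text{ on }E.$$
The two inclusions for $\hat E$ follow. Shrinking by $(\tau_0-\tau_1)/2\ge0$ turns both error bounds into $(\tau_0+\tau_1)/2+\kappa$.

Finally, if $k\tau\le1/120$, then $r_T\le8k\tau+2^{-T}\lambda\le9k\tau$, and so $\kappa\le190k\tau^2$. ∎

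### B.5 Statistical analysis for the lower bounds

We plant a random graph of weak interactions on top of a fixed model. Let $d=\lceil k/\log p\rceil$, and let $M$ be an integer with $p/3\le M\le p$. Some pairs of $\{1,\dots,M\}$ may be forbidden, at most $M/4$ at each vertex. Let $\mathcal G$ be the set of graphs on these $M$ vertices with maximum degree at most $d$ and no forbidden pair. We identify a graph with its edge set.

Given a base model $P_0$, a number $\varepsilon>0$ and functions $f_e$ with $|f_e|\le4$, define
$$P_G(z)\propto P_0(z)\exp\Big(\varepsilon\sum_{e\in G}f_e(z)\Big),\qquad G\in\mathcal G.$$
We say that this family has *scale* $s$ if every $G$ with $|G|\ge Md/32$ contains a set $G_0$ of at least $Md/64$ edges such that
$$\operatorname{Var}_Gf_e=(1+o(1))s^2,\qquad\operatorname{Var}_G(f_e+f_{e'})=(2+o(1))s^2,\tag{7}$$
uniformly over $G$ and over distinct $e,e'\in G_0$.

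**Lemma 3.** *Fix $\gamma\in(0,1)$. Suppose the family has scale $s$, that $\varepsilon\to0$, and that $\varepsilon s\sqrt n/\Lambda\to1-\gamma$. For large $p$, every estimator of $G$ has worst-case error probability greater than $\delta$. If $\delta$ is fixed, this probability tends to $1$.*

**Lemma 4.** *Suppose $k\varepsilon\to0$. In each of the settings A, B and C there is a family of scale $1/\sigma_*$ with the following properties for large $p$:*

1. *All its models lie in the class.*
2. *Distinct graphs $G$ give coupling matrices at entrywise distance at least $\varepsilon$, with distinct supports.*
3. *In settings A and C, all non-zero couplings have magnitude at least $\varepsilon$.*

### B.6 Proof of Lemma 3

Note that $\Lambda_1\le\Lambda_0\le\sqrt2\Lambda_1$ and $\Lambda_1\to\infty$. Put $\mu=\varepsilon s\sqrt n$.

**Step 1: the prior.** Give $\mathcal G$ the prior $\pi(G)\propto(d/M)^{|G|}$. The posterior mode minimizes the average error probability, so it suffices to bound its error from below.

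Let $N_\ell$ be the number of graphs in $\mathcal G$ with $\ell$ edges. If $\ell\le Md/8$, such a graph has at most $M/4$ vertices of degree $d$. Since $d=o(M)$, the number of edges that can be added to it is, for large $p$, at least
$$\binom{\lceil3M/4\rceil}2-\frac{M^2}8-\frac{Md}8\ge\frac{M^2}8.$$
Double counting gives $(\ell+1)N_{\ell+1}\ge N_\ell M^2/8$. Hence $\pi(|G|=\ell+1)\ge2\pi(|G|=\ell)$ whenever $\ell+1\le Md/16$. It follows that $\pi(|G|<Md/32)\to0$.

From now on we fix $G$ with $|G|\ge Md/32$ and draw the samples from $P_G$. All estimates are uniform in $G$.

**Step 2: deleting an edge.** For $e\in G_0$, set
$$X_e=\mathbb E_Gf_e-f_e,\qquad Y_e=\frac{\sqrt n}{s}\,\mathbb E_nX_e,\qquad Z=\max_{e\in G_0}Y_e.$$
We have $P_{G\setminus e}/P_G=\exp(\varepsilon X_e)/\mathbb E_G\exp(\varepsilon X_e)$. Since $|X_e|\le8$,
$$\log\mathbb E_G\exp(\varepsilon X_e)\le\tfrac12\varepsilon^2\exp(8\varepsilon)\operatorname{Var}_Gf_e=(1+o(1))\varepsilon^2s^2/2.$$
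The prior odds of $G\setminus e$ against $G$ are $M/d\ge p/(3k)$, and $\log(p/k)=(\Lambda_0^2-\Lambda_1^2)/2$. If $Y_e\ge(1-\gamma/2)\Lambda_1$, the log posterior odds are therefore at least
$$\frac{\Lambda_0^2-\Lambda_1^2}2+\mu\Big(1-\frac\gamma2\Big)\Lambda_1-\frac{\mu^2}2-o(\Lambda_1^2).$$
Using $\mu=(1-\gamma+o(1))\Lambda$, this equals
$$\big(1-(1-\gamma)^2\big)\frac{\Lambda_0^2-\Lambda_1^2}2+\frac{\gamma\mu\Lambda_1}2-o(\Lambda_1^2),$$
which is positive for large $p$. So the posterior mode differs from $G$ on the event
$$\mathcal B=\{Z\ge(1-\gamma/2)\Lambda_1\}.$$

**Step 3: a second moment bound.** The summands of $Y_e$ are bounded by $B=8/(s\sqrt n)=8\varepsilon/\mu$, so $B\Lambda_1\to0$. Let $y=(1-\gamma/4)\Lambda_1$. We apply (F2) to $Y_e$ and (F1) to $Y_e+Y_{e'}$. By (7),
$$P_G(Y_e\ge y)\ge\exp\big(-y^2/2-o(\Lambda_1^2)\big),\qquad P_G(Y_e\ge y,\,Y_{e'}\ge y)\le\exp\big(-y^2+o(\Lambda_1^2)\big).$$
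Let $S_1$ be the sum of the first probabilities over $G_0$. Let $S_2$ be the sum of the second over ordered pairs of distinct edges. Cauchy–Schwarz, applied to the number of $e$ with $Y_e\ge y$, gives
$$P_G(Z\ge y)\ge\frac{S_1^2}{S_1+S_2}\ge\frac12\min\Big(S_1,\frac{S_1^2}{S_2}\Big).$$
Now $|G_0|\ge pk/(192\log p)=\delta\exp(\Lambda_1^2/2-o(\Lambda_1^2))$, and $(\Lambda_1^2-y^2)/2\ge\gamma\Lambda_1^2/8$. Therefore
$$P_G(Z\ge y)\ge\exp(-o(\Lambda_1^2))\,\min\big\{1,\ \delta\exp(\gamma\Lambda_1^2/8)\big\}.\tag{8}$$

**Step 4: conclusion.** We split the sequence according to which term attains the minimum in (8).

If $\delta\exp(\gamma\Lambda_1^2/8)\le1$, then (8) gives $P_G(\mathcal B)/\delta\to\infty$.

Otherwise, (8) gives $P_G(Z\ge y)\ge\exp(-o(\Lambda_1^2))$. This case always occurs eventually when $\delta$ is fixed. By (F1) and $|G_0|\le pk$, we have $\mathbb E_GZ=O(\Lambda_1)$. With $y'=\gamma\Lambda_1/8$, fact (F3) yields, for large $p$,
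$$P_G(|Z-\mathbb E_GZ|\ge y')\le2\exp(-y'^2/5).$$
The right-hand side is eventually smaller than $P_G(Z\ge y)$, which forces $\mathbb E_GZ>y-y'$. A second use of the same inequality gives $P_G(Z\ge y-2y')\to1$. Since $y-2y'=(1-\gamma/2)\Lambda_1$, we have $P_G(\mathcal B)\to1$.

In both cases, averaging over $G$ and using Step 1 completes the proof. ∎

### B.7 Proof of Lemma 4

Note that $d\varepsilon\le k\varepsilon\to0$.

**Independent units.** Suppose $P_0$ consists of $M$ independent groups of spins. Suppose group $l$ carries a centered function $\zeta_l$ with $|\zeta_l|\le2$ and variance $s$. Take $f_{\{l,l'\}}=\zeta_l\zeta_{l'}$, with no forbidden pairs. Under $P_0$, the $f_e$ are uncorrelated and have variance $s^2$.

At most $4d$ planted terms touch any four given groups. Conditioning on the other groups shows that the law of these four under $P_G$ has a density with respect to $P_0$ between $\exp(-32d\varepsilon)$ and $\exp(32d\varepsilon)$. Because $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$, variances change by at most the same factors. So (7) holds with $G_0=G$, however small $s$ is.

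We use this construction for settings A and B, with $\beta=\lambda-2d\varepsilon>0$. Since $\log\cosh$ is 1-Lipschitz, $\cosh\beta/\cosh\lambda\to1$.

**Setting A.** Each group is one spin with field $\beta$, and $\zeta_l=z_l-\tanh\beta$. Then $s=\cosh^{-2}\beta$. The coupling matrix is $\varepsilon$ times the adjacency matrix of $G$. Each field changes by at most $d\varepsilon$, so the width is at most $\beta+2d\varepsilon=\lambda$.

**Setting B.** Take $M=\lfloor p/2\rfloor$, leaving one spin isolated if $p$ is odd. Group $l$ is the pair $(z_{2l-1},z_{2l})$ with coupling $\beta$, and
$$\zeta_l=z_{2l-1}-\tanh(\beta)\,z_{2l}.$$
Again $s=\cosh^{-2}\beta$. There are no fields, and the width is at most $\beta+2d\varepsilon=\lambda$. The degree is at most $1+2d$, which is at most $k$ for large $p$ because $k\ge3$. The entry $(2l-1,2l'-1)$ equals $\varepsilon\mathbf 1\{\{l,l'\}\in G\}$.

**Setting C.** This class allows neither fields nor strong edges. We use long-range order to bias the spins instead.

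Write $m=m(\lambda)$. Let $M=p$, and let $K$ be the largest even integer with $K\le k-d$. Then $K/k\to1$ and $K\le p/4$. Take the graph of (F4), forbid its edges, and let $A$ be its adjacency matrix divided by $K$. Thus
$$\nu:=\|A-\mathbf 1\mathbf 1^T/p\|_{\rm op}\to0.$$
Define $\beta>0$ by $\beta^2=K(\lambda^2/k-d\varepsilon^2)$. Since $Kd\varepsilon^2\le(k\varepsilon)^2\to0$, we have $\beta\to\lambda$. Let $P_0$ have couplings $\beta A$ and no field. With $y_i=(Az)_i$, set
$$f_{\{i,j\}}=z_iz_j-z_iy_i-z_jy_j.$$

*Membership.* Under $P_G$, each edge of $G$ has weight $\varepsilon$. An expander edge $\{i,l\}$ has weight
$$\frac{\beta-\varepsilon(\deg_Gi+\deg_Gl)}K,$$
which lies in $[\varepsilon,\beta/K]$ for large $p$ because $k\varepsilon\to0$. Each row thus has at most $K+d\le k$ non-zero entries, and squared norm at most $\beta^2/K+d\varepsilon^2=\lambda^2/k$. This proves items 1 to 3. It remains to verify (7) with $s=1-m^2$. All limits below are uniform in $G$.

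*Global magnetization.* Let $\bar z=p^{-1}\sum_iz_i$. The exponent defining $P_G$ equals $\lambda p\bar z^2/2+o(p)$ uniformly in $z$, because $\nu$, $|\beta-\lambda|$ and $d\varepsilon$ tend to zero. By Stirling's formula, the total weight of the configurations with $\bar z=t$ is $\exp(p\varphi(t)+o(p))$, where
$$\varphi(t)=\frac{\lambda t^2}2-\frac{1+t}2\log\frac{1+t}2-\frac{1-t}2\log\frac{1-t}2.$$
Since $\varphi'(t)=\lambda t-\operatorname{artanh}t$, the maximizers of $\varphi$ are exactly $\pm m$. Hence $|\bar z|\to m$ in probability. This is the standard mean-field argument; see Basak and Mukherjee (2017).

*Local magnetization.* For every $z$, we have $\sum_i(y_i-\bar z)^2\le\nu^2p$. Call $i$ good if $\mathbb E_G(y_i-\bar z)^2\le\nu$. At most $\nu p$ vertices are not good. Let $G_0$ consist of the edges of $G$ with two good endpoints. If $|G|\ge pd/32$, then $|G_0|\ge|G|-\nu pd\ge pd/64$ for large $p$.

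*Variances.* Let $S$ be a set of at most four good vertices, and let $\bar z'=p^{-1}\sum_{l\notin S}z_l$. Condition on the spins outside $S$. The couplings inside $S$ are $o(1)$, and the conditional field at $i\in S$ is
$$\beta y_i+O(d\varepsilon+1/K)=\lambda\bar z'+o_P(1).$$
Also $\tanh(\lambda\bar z')=\bar z'+o_P(1)$, since $|\bar z'|\to m$. So the conditional law of $z_S$ is within total variation $o_P(1)$ of independent spins with mean $\bar z'$.

For $i,j\in S$,
$$f_{\{i,j\}}=(z_i-\bar z')(z_j-\bar z')-m^2+o_P(1).$$
Under the independent law, these products are centered, are uncorrelated for distinct pairs, and have variance $(1-\bar z'^2)^2$. All the variables involved are bounded. Therefore $\operatorname{Var}_Gf_e\to(1-m^2)^2$ and $\operatorname{Cov}_G(f_e,f_{e'})\to0$ for distinct $e,e'\in G_0$. As $1-m^2$ is a positive constant, (7) follows. ∎

### B.8 Proof of Theorem 2 and Corollary 1

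**Upper bounds.** By Proposition 2, there is $\sigma=(1+o(1))\sigma_*$ that is admissible on the whole class. Put $\rho=\sigma_*\Lambda/\sqrt n$ and suppose $k\rho\to0$. In all three settings $\cosh^4\lambda=O(\sigma_*^2)$. Hence
$$\tau=O(\rho),\qquad\tau_0+\tau_1=(1+o(1))\rho,\qquad\kappa=O(k\rho^2)=o(\rho).$$
Theorem 1 gives $R^*\le(1+o(1))\rho/2$.

For recovery, fix $\gamma>0$ and let $n\ge(1+\gamma)\sigma_*^2\Lambda^2/\eta^2$. Then $k\rho\le k\eta\to0$, and eventually $\tau_0+\tau_1+2\kappa<\eta$. So $\hat E=E$ with probability at least $1-\delta$. If $\delta$ is fixed, replacing it by $1/\log p$ changes $\Lambda$ by a factor $1+o(1)$ and makes the success probability tend to $1$.

**Lower bounds.** Fix $\gamma\in(0,1)$. For estimation, take the family of Lemma 4 with $\varepsilon=(1-\gamma)\rho$. An estimate with error below $\varepsilon/2$ determines $G$. By Lemma 3, $R^*\ge(1-\gamma)\rho/2$ for large $p$.

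For recovery, take $\varepsilon=\eta$ and $n=\lfloor(1-\gamma)^2\sigma_*^2\Lambda^2/\eta^2\rfloor$. The family satisfies the minimum weight condition, and $E$ determines $G$. By Lemma 3, every estimator fails with worst-case probability above $\delta$, and this probability tends to $1$ when $\delta$ is fixed. The same holds for smaller $n$, since samples can be discarded. As $\gamma$ is arbitrary, both results follow. ∎

### B.9 Proof of Corollary 2

**Part (a).** The upper bound is inherited from setting A. For the lower bound, apply Lemma 3 with $\varepsilon=\eta$ to two families of independent units.

- Single spins with no field and $\zeta_l=z_l$ give $s=1$.
- The pairs of setting B with $\zeta_l=z_{2l-1}-z_{2l}$ give $s=2(1-\tanh\beta)=(1+e^{-2\beta})\cosh^{-2}\beta$.

Both families lie in $\mathcal M_1^0(k,\lambda)$, and their non-zero couplings have magnitude at least $\eta$. Each gives $n^*\ge(1-o(1))\Lambda^2/(s\eta)^2$, which is the claim. With $t=\tanh\lambda$, we have $c_\lambda=\min\{1/(1-t^2),\,2/(1+t)\}\le4/3$.

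**Part (b).** Every model in question has degree at most $k'$, and $k'=o(k)$. Its width is at most $\max_i\|w_i^*\|_2^2/\eta\le\lambda':=\lambda^2/(k\eta)$. Also $k'\eta\le\lambda'\to0$. The upper bound follows as in Section B.8, running the algorithm with $(k',\lambda')$ and $\sigma=\cosh^2\lambda'\to1$.

For the lower bound, use the first family of part (a) with $k'$ in place of $k$. Its rows have squared norm at most $k'\eta^2\le\lambda^2/k$, so it lies in $\mathcal M_2(k,\lambda)$. ∎
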